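# A Short Proof of Weak Convergence for a Forward–Backward Algorithm with Line Search and Summable Inertial Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chumpungam, Sarnmeta and Suantai proposed an inertial two-step forward–backward algorithm with line search for minimizing a sum $f+g$ of convex functions on a Hilbert space. They proved weak convergence to a minimizer when one exists, $\operatorname{dom} g$ is closed, $\nabla f$ is bounded and uniformly continuous on bounded subsets of $\operatorname{dom} g$, the inertial parameters are summable, and the step sizes are bounded away from zero. We give a short proof of this theorem under the same hypotheses. Its main observation is that the triangle-inequality bound for the distance from the extrapolated point to a minimizer is itself nonincreasing, up to a convergent product. This one sequence gives boundedness, convergence of distances and convergence of objective values together. No lemma on recursive inequalities, no asymptotic regularity and no monotone operator theory are needed. The same sequence yields an $O(1/n)$ bound for the best objective value. A separate short argument shows that weak convergence holds without the lower bound on the step sizes.

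**Keywords:** convex minimization; forward–backward algorithm; line search; inertial technique; weak convergence

## 1. Introduction

Many models in image restoration and machine learning combine a smooth data term with a nonsmooth penalty. They lead to the problem

$$\min_{x\in H} F(x),\qquad F:=f+g, \tag{1}$$

where $H$ is a real Hilbert space and $f,g:H\to\mathbb R\cup\{+\infty\}$ are convex. The forward–backward method [1,2] solves (1) by iterating the maps

$$T_\alpha u:=\operatorname{prox}_{\alpha g}\big(u-\alpha\nabla f(u)\big),\qquad \alpha>0. \tag{2}$$

In the classical theory, $\alpha$ is chosen from a Lipschitz constant of $\nabla f$. Bello Cruz and Nghia [3] used a line search instead, and obtained weak convergence under the following conditions.

**Assumption 1.** *Both $f$ and $g$ are proper, convex and lower semicontinuous, and $\operatorname{dom} g\subseteq\operatorname{dom} f$.*

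**Assumption 2.** *The gradient $\nabla f$ exists on an open neighborhood of $\operatorname{dom} g$, and its restriction to each bounded subset of $\operatorname{dom} g$ is bounded and uniformly continuous.*

Salzo [4] treated several line searches through a principle that ties convergence of the iterates to that of the objective values. Kankam, Pholasa and Cholamjiak [5] introduced a line search that tests two consecutive forward–backward steps together.

Inertial extrapolation goes back to Polyak [6]; see [7] for the proximal point method and [8] for compositions of averaged operators. Chumpungam, Sarnmeta and Suantai [9] combined it with a relaxed form of the test in [5]. Their main result, Theorem 1 of [9], is weak convergence of the resulting algorithm when the inertial parameters are summable and the step sizes are bounded away from zero.

After an energy inequality, their proof runs as follows. A lemma of Hanjing and Suantai [10] shows that the iterates are bounded. Boundedness makes the inertial terms summable, and a second lemma on real sequences gives convergence of the distances to each minimizer. The intermediate points of an iteration are then shown to approach one another. Finally, uniform continuity of $\nabla f$ and demiclosedness of the graph of $\partial F$ identify the weak cluster points, and Opial's lemma applies.

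Our objective is a simpler proof of the same theorem. If $x_n$ are the iterates, $\beta_n$ the inertial parameters and $p$ a minimizer, we follow the quantity

$$r_n=(1+\beta_n)\|x_n-p\|+\beta_n\|x_{n-1}-p\|.$$

It dominates both $\|x_n-p\|$ and $\|x_{n+1}-p\|$, so $r_{n+1}\le(1+2\beta_{n+1})r_n$. Hence $r_n$ converges, and the objective gap is squeezed to zero. This replaces everything in the preceding paragraph except Opial's argument, which we include.

The remaining ingredients are known. The one-step estimate is the computation in [3] (Proposition 4.1), and our two-step estimate is a variant of inequality (5) of [9], with a shorter derivation. The factors $1+2\beta_n$ already occur in the boundedness lemma of [10]. Identifying cluster points through objective values is standard (compare [4] and [11], Theorem 3.1), and the uniqueness argument is Opial's [12]. What we add is the use of $r_n$ as the only Lyapunov sequence, which we have not seen elsewhere.

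Section 2 recalls the algorithm and three textbook facts. Section 3 proves the convergence theorem and a complexity bound. Section 4 proves that the line search terminates and removes the lower bound on the step sizes. Section 5 concludes.

## 2. Preliminaries

Throughout, Assumptions 1 and 2 hold, $\operatorname{dom} g$ is closed, and the set $S_*$ of solutions of (1) is nonempty, as in [9] (Theorem 1). We write $F_*=\min F$, $P$ for the metric projection onto $\operatorname{dom} g$, and $\rightharpoonup$ for weak convergence. Note that $S_*\subseteq\operatorname{dom} g$.

For $u\in\operatorname{dom} g$ and $\alpha>0$, put $v=T_\alpha u$, $w=T_\alpha v$, and

$$\ell(u,\alpha)=\|v-u\|+\|w-v\|,\qquad E(u,\alpha)=\|\nabla f(v)-\nabla f(u)\|+\|\nabla f(w)-\nabla f(v)\|.$$

In this notation, Algorithms 8 and 9 of [9] read as follows.

> **Algorithm 1.** Line Search$(u,\sigma,\theta,\delta)$.
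>
> Output the first $\alpha$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ that satisfies
> $$\alpha E(u,\alpha)\le 2\delta\,\ell(u,\alpha). \tag{3}$$

> **Algorithm 2.** Inertial two-step forward–backward method.
>
> **Input** $x_0,x_1\in\operatorname{dom} g$, $\beta_n\ge0$, $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac18)$. For $n\ge1$, compute
> $$y_n=P\big(x_n+\beta_n(x_n-x_{n-1})\big),\qquad z_n=T_{\gamma_n}y_n,\qquad x_{n+1}=T_{\gamma_n}z_n,$$
> where $\gamma_n=$ Line Search$(y_n,\sigma,\theta,\delta)$.

The line search always terminates [9]; Corollary 1 below gives an independent proof. We use the following facts, which can be found in [13].

**Fact 1.** *The maps $P$ and $\operatorname{prox}_{\alpha g}$ are nonexpansive and take values in $\operatorname{dom} g$. A point $v\in\operatorname{dom} g$ equals $\operatorname{prox}_{\alpha g}(a)$ if and only if*

$$\alpha\big(g(v)-g(x)\big)\le\langle a-v,\,v-x\rangle\quad\text{for all }x\in\operatorname{dom} g.$$

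**Fact 2.** *For $u,x\in\operatorname{dom} g$, we have $f(u)-f(x)\le\langle\nabla f(u),u-x\rangle$.*

**Fact 3.** *A bounded sequence in $H$ has a weak cluster point, and it converges weakly if it has only one. A lower semicontinuous convex function is weakly sequentially lower semicontinuous.*

## 3. Main Results

**Theorem 1** ([9], Theorem 1)**.** *Let Assumptions 1 and 2 hold, let $\operatorname{dom} g$ be closed, and let $S_*\neq\emptyset$. Let $\{x_n\}$ be generated by Algorithm 2, and suppose that:*

*C1. $\gamma_n\ge\gamma>0$ for all $n$;*

*C2. $\sum_{n=1}^{\infty}\beta_n<+\infty$.*

*Then $\{x_n\}$ converges weakly to a point of $S_*$.*

**Proof.** Fix $p\in S_*$.

*Step 1: one iteration.* Let $u\in\operatorname{dom} g$, $\alpha>0$ and $v=T_\alpha u$. By Facts 1 and 2,

$$\begin{aligned}
f(v)-f(u)&\le\langle\nabla f(v),\,v-u\rangle,\\
f(u)-f(p)&\le\langle\nabla f(u),\,u-p\rangle,\\
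g(v)-g(p)&\le\langle\alpha^{-1}(u-v)-\nabla f(u),\,v-p\rangle .
\end{aligned}$$

Their sum is

$$F(v)-F_*\le\alpha^{-1}\langle u-v,\,v-p\rangle+\langle\nabla f(v)-\nabla f(u),\,v-u\rangle. \tag{4}$$

Since $2\langle u-v,v-p\rangle=\|u-p\|^2-\|v-p\|^2-\|v-u\|^2$, this gives

$$\|v-p\|^2+2\alpha\big(F(v)-F_*\big)\le\|u-p\|^2-\|v-u\|^2+2\alpha\|\nabla f(v)-\nabla f(u)\|\,\|v-u\|.$$

Add this inequality for $(u,v)=(y_n,z_n)$ and $(u,v)=(z_n,x_{n+1})$, with $\alpha=\gamma_n$. Let $s_n$ be the larger of $\|z_n-y_n\|$ and $\|x_{n+1}-z_n\|$. The two subtracted squares total at least $s_n^2$. By (3), the two gradient terms total at most $2s_n\gamma_nE(y_n,\gamma_n)\le8\delta s_n^2$. As $F(z_n)\ge F_*$, we obtain

$$\|x_{n+1}-p\|^2+2\gamma_n\big(F(x_{n+1})-F_*\big)+(1-8\delta)s_n^2\le\|y_n-p\|^2. \tag{5}$$

*Step 2: one Lyapunov sequence.* Put

$$d_n=\|x_n-p\|,\qquad r_n=(1+\beta_n)d_n+\beta_nd_{n-1}.$$

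Since $P$ is nonexpansive and fixes $p$, the triangle inequality gives $\|y_n-p\|\le r_n$. So (5) yields

$$0\le2\gamma_n\big(F(x_{n+1})-F_*\big)+(1-8\delta)s_n^2\le r_n^2-d_{n+1}^2. \tag{6}$$

Thus $d_{n+1}\le r_n$. Also $d_n\le r_n$ by definition, and therefore

$$r_{n+1}=(1+\beta_{n+1})d_{n+1}+\beta_{n+1}d_n\le(1+2\beta_{n+1})\,r_n .$$

In other words, $r_n/\Pi_n$ is nonincreasing, where $\Pi_n=\prod_{k=1}^n(1+2\beta_k)$. By C2, $\Pi_n$ has a finite limit, so $r_n$ converges. Then $d_n\le r_n$ is bounded and $r_n-d_n=\beta_n(d_n+d_{n-1})\to0$. Hence $d_n$ converges to the same limit as $r_n$, and the right side of (6) tends to $0$. By C1, $F(x_n)\to F_*$.

*Step 3: the weak limit.* The sequence $\{x_n\}$ is bounded and $F(x_n)\to F_*$, so its weak cluster points lie in $S_*$ by Fact 3. Let $q,q'$ be two of them. Step 2 applies with $p=q$ and with $p=q'$, so

$$2\langle x_n,q'-q\rangle=\|x_n-q\|^2-\|x_n-q'\|^2-\|q\|^2+\|q'\|^2$$

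converges. Taking the limit along the two subsequences gives $\langle q,q'-q\rangle=\langle q',q'-q\rangle$, that is, $q=q'$. By Fact 3, $x_n\rightharpoonup q\in S_*$. $\square$

**Remark 1.** The proof uses neither the continuity nor the boundedness of $\nabla f$. Of the line search, it uses only that $\gamma_n$ satisfies (3). The term $(1-8\delta)s_n^2$ matters only through its sign, and is kept for Section 4.

**Remark 2.** The proof also shows where the restriction on $\delta$ can be relaxed. If $s\ge t$ are the two step lengths in Step 1, the gradient terms total at most $4\delta s(s+t)$. This is at most $5\delta(s^2+t^2)$, because $5(s^2+t^2)-4s(s+t)=(s-2t)^2+t^2$. So (5) holds with $1-5\delta$ in place of $1-8\delta$ whenever $\delta\in(0,\frac15)$, and all results of this paper extend to that range.

The decrease of $r_n/\Pi_n$ also gives a complexity bound.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $p\in S_*$, $M=\max\{\|x_0-p\|,\|x_1-p\|\}$ and $\Pi=\prod_{k=1}^\infty(1+2\beta_k)$. Then*

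$$\sum_{n=1}^\infty\big(F(x_{n+1})-F_*\big)\le\frac{\Pi^2M^2}{2\gamma},\qquad\text{and hence}\qquad\min_{1\le k\le n}F(x_{k+1})-F_*\le\frac{\Pi^2M^2}{2\gamma n}.$$

**Proof.** Since $d_n,d_{n+1}\le r_n$, we have $r_{n+1}\le d_{n+1}+2\beta_{n+1}r_n$, and so

$$r_{n+1}^2\le d_{n+1}^2+(4\beta_{n+1}+4\beta_{n+1}^2)r_n^2 .$$

With (6) and C1, this gives

$$2\gamma\big(F(x_{n+1})-F_*\big)\le(1+2\beta_{n+1})^2r_n^2-r_{n+1}^2\le\Pi^2\left(\frac{r_n^2}{\Pi_n^2}-\frac{r_{n+1}^2}{\Pi_{n+1}^2}\right).$$

Sum over $n$ and use $r_1/\Pi_1\le M$. $\square$

**Remark 3.** Theorem 2 of [9] is a different statement, which we do not reprove. Under further conditions, it bounds $F(x_{n+1})-F_*$ by a constant times $t_{n+1}^{-2}$, where $t_n=1+\sum_{k\ge n}\prod_{i=n}^k\beta_i$. Under C2, we have $0\le t_n-1\le\sum_{k\ge n}\beta_k$ for large $n$. So $t_n\to1$, and that estimate does not give a rate of decay.

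## 4. Applications to Line Search Termination and Vanishing Step Sizes

Condition C1 restricts the output of the line search rather than the data of the problem. We now show that it can be omitted. The idea of examining the last rejected step size is taken from the non-inertial analysis in [3] (Theorem 4.2, Case 2). Only here do we use the boundedness and uniform continuity in Assumption 2.

We first recall why $T_\alpha p=p$ for $p\in S_*$ and $\alpha>0$. For $x\in\operatorname{dom} g$ and $t\in(0,1]$, minimality of $p$ and convexity of $g$ give

$$0\le f\big(p+t(x-p)\big)-f(p)+t\big(g(x)-g(p)\big).$$

Dividing by $t$ and letting $t\downarrow0$ gives $g(p)-g(x)\le\langle-\nabla f(p),p-x\rangle$, so Fact 1 applies.

**Lemma 1.** *Let $\{u_k\}\subseteq\operatorname{dom} g$ be bounded, and let $\alpha_k>0$ tend to $0$. If (3) fails at $(u_k,\alpha_k)$ for every $k$, then all weak cluster points of $\{u_k\}$ lie in $S_*$.*

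**Proof.** Fix $p\in S_*$. Put $v_k=T_{\alpha_k}u_k$, $w_k=T_{\alpha_k}v_k$, $\ell_k=\ell(u_k,\alpha_k)$ and $E_k=E(u_k,\alpha_k)$. Since $T_\alpha p=p$ and $\operatorname{prox}_{\alpha g}$ is nonexpansive,

$$\|T_\alpha u-p\|\le\|u-p\|+\alpha\|\nabla f(u)-\nabla f(p)\|\quad\text{for all }u\in\operatorname{dom} g.$$

By Assumption 2, the sequences $\{v_k\}$, $\{w_k\}$ and $\{E_k\}$ are therefore bounded, in this order. The failure of (3) means that $2\delta\ell_k<\alpha_kE_k$. Hence $\ell_k\to0$. Uniform continuity then gives $E_k\to0$, and so $\ell_k/\alpha_k\to0$. Inequality (4) holds for every step size, and it yields

$$0\le F(v_k)-F_*\le\frac{\ell_k}{\alpha_k}\|v_k-p\|+E_k\ell_k\to0 .$$

Since $\|v_k-u_k\|\le\ell_k\to0$, the claim follows from Fact 3. $\square$

**Corollary 1.** *Under the standing assumptions of Section 2, Algorithm 1 terminates for every $u\in\operatorname{dom} g$.*

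**Proof.** Otherwise, Lemma 1 with $u_k=u$ and $\alpha_k=\sigma\theta^k$ gives $u\in S_*$. Then $T_\sigma u=u$, so both sides of (3) vanish at $\alpha=\sigma$. This step size is therefore accepted, a contradiction. $\square$

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\operatorname{dom} g$ be closed, let $S_*\neq\emptyset$, and let $\sum_{n}\beta_n<+\infty$. Then every sequence $\{x_n\}$ generated by Algorithm 2 converges weakly to a point of $S_*$.*

**Proof.** Steps 1 and 2 in the proof of Theorem 1 use C1 only in their last sentence. Thus $\|x_n-p\|$ converges for each $p\in S_*$, the sequence $\{y_n\}$ is bounded, and (6) gives

$$\gamma_n\big(F(x_{n+1})-F_*\big)\to0,\qquad\|x_{n+1}-y_n\|\le2s_n\to0 .$$

Suppose that $x_{n_k+1}\rightharpoonup q$. Then also $y_{n_k}\rightharpoonup q$. After passing to a subsequence, either $\inf_k\gamma_{n_k}>0$ or $\gamma_{n_k}\to0$.

In the first case, $F(x_{n_k+1})\to F_*$, so $q\in S_*$ by Fact 3. In the second case, $\gamma_{n_k}<\sigma$ for large $k$, so (3) failed at $(y_{n_k},\gamma_{n_k}/\theta)$, and Lemma 1 gives $q\in S_*$.

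Hence all weak cluster points of $\{x_n\}$ lie in $S_*$. The uniqueness argument of Step 3 completes the proof. $\square$

## 5. Conclusions

The weak convergence theorem of [9] follows from three convexity inequalities, the monotonicity of $r_n/\Pi_n$, and Opial's argument. Under the same hypotheses, the decrease of $r_n/\Pi_n$ gives an $O(1/n)$ bound for the best objective value. One further lemma, on rejected step sizes, shows that the line search terminates and that weak convergence needs no lower bound on the step sizes. Summability of the inertial parameters remains essential to our argument, since it makes $\Pi_n$ converge. We do not address the question, raised in [9], of how far that condition can be weakened.
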